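# Consistent Robust PCA: Optimal Recourse for $\ell_p$ Subspace Approximation under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace fitted to changing data should stay accurate while changing little. This goal has been studied for the least-squares loss. We study it for $\ell_p$ subspace approximation, which includes robust PCA ($p=1$), when rows are inserted and deleted. We determine the optimal trade-off for two measures of change.

When change is the squared distance between projectors, a $(1+\varepsilon)$-approximate $k$-dimensional subspace can be maintained with amortized recourse $O_p(\min\{k,\varepsilon^{-\max\{1,2/p\}}\})$. This is optimal for every finite $p\ne2$.

When change is the number of replaced directions, a ratio sufficiently close to one costs $\Omega_p(k)$ per update for every $p\neq 2$. With $r$ replacements per update, where $\log^2k\lesssim r\le k$, the optimal ratio is
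$$\Theta\Big(\sqrt{\min\{p^*,\ \log k/\log r\}}\Big),\qquad p^*=\max\{p,\ p/(p-1)\},$$
uniformly over $p\in[1,\infty]$. The algorithms need no assumption on the data, and the lower bounds hold even if all updates are known in advance.

## 1 Introduction

Low-dimensional subspaces supply the features used in recommendation, imaging and text analysis. As records arrive and are removed, the subspace must be refitted, and each change is passed on to the models built on it. The cumulative change is called *recourse*. Woodruff and Zhou (2026) introduced *consistent low-rank approximation*, which asks for a near-optimal subspace at all times with small recourse. Their results concern the least-squares loss.

Many applications call for a different loss. In $\ell_p$ subspace approximation, one minimizes the $\ell_p$ norm of the Euclidean distances from the rows to a $k$-dimensional subspace. Small $p$ limits the influence of outliers, and large $p$ protects the worst-fitted rows. To our knowledge, it has been open for every $p\ne2$ whether one can improve on the trivial recourse of order $k$ per update.

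There are two obstacles. First, when $p\ne2$, a single row can alter the influence of all other rows, and the optimum can jump between distant local minima. Rank-one perturbation theory therefore does not apply. Second, even a small rotation can change all $k$ features. We accordingly distinguish *movement*, the squared distance between projectors, from *exchange*, the number of basis vectors that must be replaced.

We give one method for each measure. Both maintain the orthogonal complement of the fitted subspace. `SteadySub` stores a reserve of inexpensive directions and spends one per update. `SteadySubX` builds the complement in layers that are refreshed at different rates, and fits each layer against the residuals of the slower ones.

Our results are the following.

- First, we determine the optimal movement. For every finite $p\ne2$ it is $\Theta_p(\min\{k,\varepsilon^{-\max\{1,2/p\}}\})$ per update (Theorems 1 and 3). For robust PCA this is $\Theta(\min\{k,\varepsilon^{-2}\})$. The upper bound works with any static approximation algorithm.

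- Second, we determine the optimal ratio under an exchange budget (Theorems 2 and 4, Corollary 1). For $1<p<\infty$, $O(\log k)$ exchanges per update give ratio $O(\sqrt{p^*})$. For $p\in\{1,\infty\}$, the best ratio with polylogarithmically many exchanges is $\Theta(\sqrt{\log k/\log\log k})$.

- Third, we separate the two measures for every finite $p\ne2$. A fixed ratio close to one needs only constant movement, but it needs $\Omega_p(k)$ exchanges per update (Theorem 5).

### 1.1 Related work

The closest work is Woodruff and Zhou (2026), whose recourse measure is our movement. For $p=2$ and insertion-only integer streams, they give total movement $k^{3/2}\varepsilon^{-2}$ up to logarithmic factors. They also report constant movement per update through a perturbation lemma for eigenspaces. Their arguments are specific to $p=2$, and we do not use them. Online coresets (Braverman et al., 2020; Woodruff and Yasuda, 2023) reduce the number of insertions that must be processed, but not the recourse of each one.

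Static subspace approximation is NP-hard for $p\ne2$ (Guruswami et al., 2012; Clarkson and Woodruff, 2015). For $p\ge2$, Deshpande et al. (2011) give a polynomial-time $O(\sqrt p)$-approximation. We borrow the device of grouping orthogonal vectors and summing them with random signs from that paper and from Varadarajan et al. (2007). The weights in our analysis for $p<2$ are those of iteratively reweighted PCA (see Lerman and Maunu, 2018).

Consistent clustering began with Lattanzi and Vassilvitskii (2017). Fichtenberger et al. (2021) and Bhattacharya et al. (2025) set the length of a lazy epoch by the number of centers that can be removed cheaply, and `SteadySub` follows this plan. The schedule of `SteadySubX` is the logarithmic method of Bentley and Saxe (1980). Its analysis for $p\ge2$ uses the greedy load-balancing argument of Awerbuch et al. (1995). The nested halving in Theorem 4 goes back to Azar et al. (1995).

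### 1.2 Organization

Section 2 defines the problem. Sections 3 and 4 present the two methods, Section 5 gives the lower bounds, and Section 6 lists what remains open. All proofs are in the Supplementary Materials.

## 2 Problem formulation

### 2.1 Notation

We write $\Pi_Q$ for the orthogonal projector onto a subspace $Q$, and $\oplus$ for orthogonal sums. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Inequalities between vectors are coordinatewise, and logarithms are natural. For $p\in[1,\infty]$, put
$$q=p/2,\qquad \vartheta=\min\{p,2\},\qquad p^*=\max\{p,\ p/(p-1)\},$$
with $p^*=\infty$ for $p\in\{1,\infty\}$. Implicit constants are absolute unless they carry a subscript.

### 2.2 Update model and recourse

**Updates.** Fix $1\le k<d$ and let $m=d-k$. The data set is empty at time $0$. At each time $t\ge1$, one row $u_t\in\mathbb R^d$ is inserted or deleted. Each inserted row $a_j$ receives a new index $j$, and $\mathcal I_t$ is the set of indices present at time $t$.

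**Loss.** We represent a $k$-dimensional subspace $V$ by its complement $Q=V^\perp$, so that $\operatorname{dist}(a,V)=\|\Pi_Qa\|$. For a subspace $Q$ of any dimension, define
$$f_t(Q)=\big\|(\|\Pi_Qa_j\|)_{j\in\mathcal I_t}\big\|_p,\qquad g_t(n)=\min_{\dim Q=n}f_t(Q),\qquad \mathrm{OPT}_t=g_t(m).$$
The function $g_t$ is nondecreasing, and we set $g_t(n)=0$ for $n<0$. A sequence of $m$-dimensional subspaces $Q_t$ is *$\alpha$-approximate* if $f_t(Q_t)\le\alpha\,\mathrm{OPT}_t$ for all $t$.

**Definition 1 (Recourse).** For $m$-dimensional $Q=V^\perp$ and $Q'=V'^\perp$, let
$$\operatorname{mov}(Q,Q')=\|\Pi_Q-\Pi_{Q'}\|_F^2,\qquad \operatorname{exch}(Q,Q')=k-\dim(V\cap V')=m-\dim(Q\cap Q').$$
A sequence has *amortized* movement, or exchange, at most $r$ if for every $t$ its first $t$ steps cost at most $rt$ in that measure.

Since $\operatorname{exch}(Q,Q')=\frac12\operatorname{rank}(\Pi_Q-\Pi_{Q'})$, exchange is a metric, and $\operatorname{mov}\le2\operatorname{exch}\le2\min\{k,m\}$.

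### 2.3 Loads and reservoirs

The *load vector* of $Q$ has entries $x_t(Q)_j=\|\Pi_Qa_j\|^2\,\mathbf 1\{j\in\mathcal I_t\}$. Thus $f_t(Q)=\Phi(x_t(Q))$, where $\Phi(x)=\|(\sqrt{x_j})_j\|_p$. For $s\le t$, let
$$H(s,t)=H(t,s)=\{u_{s+1},\dots,u_t\}^\perp .$$

**Lemma 1.**

1. Loads increase under inclusion and add over orthogonal sums. Both $\Phi$ and $\Phi^\vartheta$ are monotone and subadditive.
2. If $Q\subseteq H(s,t)$, then $x_s(Q)=x_t(Q)$. Hence $g_s(n-|t-s|)\le g_t(n)$.
3. (Completion) If $\dim N\le\dim Q$, there is $W\subseteq Q\cap N^\perp$ with $\dim(N\oplus W)=\dim Q$. We call $N\oplus W$ a *completion of $N$ by $Q$*.
4. (Reservoir) Let $Q_s\subseteq R$ have dimensions $m$ and $m+n$. For $s<t\le s+n$, one can choose online an $m$-dimensional $Q_t$ with
$$Q_{t-1}\cap u_t^\perp\subseteq Q_t\subseteq R\cap H(s,t).$$
Each step has exchange at most one, and $f_t(Q_t)\le f_s(R)$.

We refer to the procedure in part 4 as *serving from $R$*.

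## 3 Reserving directions

Throughout this section $p<\infty$. A reservoir is useful only if its additional directions are inexpensive. The next lemma produces such directions.

**Lemma 2 (Thinning).** Let $z_1,z_2,\dots$ be finitely many mutually orthogonal vectors of norm at most one. Put $D=\sum_l\|z_l\|^2$ and $y_j=\sum_l\langle a_j,z_l\rangle^2\,\mathbf 1\{j\in\mathcal I_t\}$. For an integer $1\le n\le D/2$, one can sample an $n$-dimensional $W\subseteq\operatorname{span}\{z_l\}$ such that, with probability at least $1/2$,
$$f_t(W)\le\sqrt{8pn/D}\ \Phi(y).$$

Suppose that a static solver returns, for each $n$, an $n$-dimensional subspace $\hat Q_s(n)$ of cost $\hat g_s(n)\le\alpha g_s(n)$. An exact solver has $\alpha=1$. Define the *slack* $J_s$ and the fraction $\mu$ by
$$J_s=\max\{0\le J\le k:\ \hat g_s(m+J)\le3\alpha\,\hat g_s(m)\},\qquad \mu=\frac{(\varepsilon/3)^{2/\vartheta}}{72p\alpha^4}.$$

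> **Algorithm 1 (`SteadySub`).** The first epoch starts at time $0$. An epoch starting at time $s$ has three steps.
>
> **Step 1 (Fitting).** Output $Q_s=\hat Q_s(m)$ and set $n_s=\lfloor\mu J_s\rfloor$.
>
> **Step 2 (Reserving).** If $n_s\ge1$, apply Lemma 2 with $n=n_s$ to $J_s$ orthonormal vectors in $\hat Q_s(m+J_s)\cap Q_s^\perp$. Resample until its bound holds, and call the result $W$.
>
> **Step 3 (Serving).** Serve the next $n_s$ updates from $Q_s\oplus W$. Start a new epoch at time $s+n_s+1$.

The method rests on the fact that the fitted subspace can jump far only when the slack is large.

**Proposition 1.** For any two times $s,t$ at which epochs start,
$$\operatorname{mov}(Q_s,Q_t)\le2|t-s|+16p\,(\max\{J_s,J_t\}+1).$$

**Theorem 1.** Let $1\le p<\infty$ and $0<\varepsilon\le1$. On every update sequence, `SteadySub` is $\alpha(1+\varepsilon)$-approximate and has amortized movement $O(\min\{k,\ \alpha^4p^2\varepsilon^{-2/\vartheta}\})$.

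**Remark 1.** The bound does not involve $d$, the number of rows, a spectral gap or the size of the entries. Apart from calls to the solver, each update takes an expected polynomial number of real arithmetic operations. If insertions are first filtered through an online coreset that keeps $S$ rows, an exact solver gives total movement $O_p(S\varepsilon^{-2/\vartheta})$. Refitting after each kept row gives only $O(Sk)$.

## 4 Layering

A jump with small movement may still replace every direction. To control exchange, we refresh most directions rarely and only a few directions often.

Fix an integer $b\ge302$ and put $T_i=b^i$. Let $L$ be the largest integer with $300T_L\le\min\{k,m\}$, or $L=0$ if there is no such nonnegative integer. At time $t$, write $t_i=T_i\lfloor t/T_i\rfloor$.

Level $i\in\{1,\dots,L\}$ stores a subspace $N_i$ of dimension $m-300T_i$ and a nonnegative vector $\ell_i$, called its *ledger*. Set $N_{L+1}=\{0\}$, $\ell_{L+1}=0$ and $F_i=\Phi(\ell_i)$.

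> **Algorithm 2 (`SteadySubX`).** At time $t\ge0$, visit the levels $i=L,L-1,\dots,1$, stopping at the first closed level. A visited level with $T_i\mid t$ is first rebuilt by Steps 1 and 2.
>
> **Step 1 (Extension).** Put $B_i=N_{i+1}\cap H(t_{i+1},t)$. Among subspaces $X\perp B_i$ of dimension $n_i=m-300T_i-\dim B_i$, choose
> $$X_i\in\arg\min_X\ \Phi(\ell_{i+1}+x_t(X)).\tag{1}$$
> Set $N_i=B_i\oplus X_i$ and $\ell_i=\ell_{i+1}+x_t(X_i)$.
>
> **Step 2 (Closing).** Declare the level *closed* if $p<2$ and $g_t(m+T_i)\le3F_i$, and *open* otherwise. If it is closed, let $R_i$ be a completion of $N_i$ by an optimal $(m+T_i)$-dimensional subspace.
>
> **Step 3 (Output).** If the visit stops at a closed level $i$, serve from $R_i$, starting at time $t_i$ with any $m$-dimensional subspace between $N_i$ and $R_i$. Otherwise, output a completion of $N_1\cap H(t_1,t)$ by an optimal $m$-dimensional subspace for time $t$.

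A ledger is not reduced when a row is deleted or a direction is cut. The next result shows that it nevertheless stays comparable to the current optimum.

**Proposition 2.** Let $L\ge1$, and let $i_0$ be the last level visited at time $t$. Then
$$F_{i_0}\le\begin{cases}\sqrt{\min\{L,\ 3p/2\}}\ \mathrm{OPT}_t,&2\le p\le\infty,\\[2pt] 11\sqrt{\min\{L,\ 1/(p-1)\}}\ \mathrm{OPT}_t,&1\le p<2.\end{cases}$$

**Theorem 2.** Let $1\le p\le\infty$. On every update sequence, `SteadySubX` is $44\sqrt{\min\{p^*,L+1\}}$-approximate and has amortized exchange at most $301\,b(L+1)$. Here $L\le\log k/\log b$.

**Remark 2.** Taking $b=302$ gives ratio $O(\sqrt{p^*})$ with $O(\log 2k)$ exchanges per update. The algorithm is deterministic. It solves nonconvex problems exactly, so Theorem 2 makes no claim about running time. We have not optimized the constants.

## 5 Optimality

Each lower bound uses one fixed update sequence with $d\le2k$ and applies to every sequence of outputs. It therefore covers randomized and offline algorithms.

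**Theorem 3.** For each $p\in[1,\infty)\setminus\{2\}$ there is $c_p>0$ with the following property. For all $k\ge1$ and $0<\varepsilon\le1$, some update sequence forces every $(1+\varepsilon)$-approximate sequence to have amortized movement at least $c_p\min\{k,\varepsilon^{-2/\vartheta}\}$.

This matches Theorem 1 with $\alpha=1$. We turn to exchange.

**Theorem 4.** Let $p\in[1,\infty]$, and let $L,r$ be positive integers with $L\le p^*$ and $k\ge2(144L^3r)^L$. On some update sequence, no sequence with amortized exchange at most $r$ is $(\sqrt L/25)$-approximate.

Let $\alpha^*(p,k,r)$ be the infimum of the ratios that can be guaranteed online, in every dimension, with amortized exchange at most $r$.

**Corollary 1.** For all $p\in[1,\infty]$, $k\ge2$ and integers $r$ with $10^7\log^2k\le r\le k$,
$$\alpha^*(p,k,r)\asymp\sqrt{\min\{p^*,\ \log k/\log r\}}.$$

Corollary 1 holds up to a constant factor, so it leaves room for ratios near one when $p$ is close to $2$. The last theorem excludes them.

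**Theorem 5.** For each $p\in[1,\infty]\setminus\{2\}$ there are $\varepsilon_p,c_p>0$ with the following property. For all $k\ge4$, some update sequence forces every $(1+\varepsilon_p)$-approximate sequence to have amortized exchange at least $c_pk$.

**Remark 3.** The hard instances contain one row for each sign vector. The proofs use only moments of order at most four. Four-wise independent signs (Alon et al., 1986) therefore reduce the number of rows to a polynomial in $k$.

## 6 Conclusion

We have determined the optimal amortized movement of $\ell_p$ subspace approximation for every finite $p\ne2$. We have also determined the optimal ratio for every $p$ and every exchange budget above order $\log^2k$.

Several questions remain. Our movement bounds do not cover $p=\infty$. We do not know whether a constant number of exchanges per update gives a constant ratio for every $1<p<\infty$. It would also be useful to obtain the guarantee of Theorem 2 efficiently, or with a bound on each individual update.

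---

# SUPPLEMENTARY MATERIALS

Section A proves the lemmas and propositions of the main text. Section B proves the theorems and the corollary. Section C contains the auxiliary Lemmas S1–S4.

## A Proofs of propositions and technical lemmas

### Proof of Lemma 1

1. Projectors are monotone under inclusion and add over orthogonal sums. For $p\le2$, the function $\Phi^p(x)=\sum_jx_j^q$ is subadditive. For $p\ge2$, so is $\Phi^2(x)=\|x\|_q$. Since $\vartheta\ge1$, $\Phi$ is subadditive as well.
2. A row present at only one of the two times is orthogonal to $Q$. For the second claim, intersect an optimal subspace for time $t$ with $H(s,t)$.
3. We have $\dim(Q\cap N^\perp)\ge\dim Q-\dim N$.
4. The space $Q_{t-1}\cap u_t^\perp$ has dimension at least $m-1$. It lies in $R\cap H(s,t)$, which has dimension at least $m$. The cost bound follows from parts 1 and 2. ∎

### Proof of Lemma 2

Scan the vectors, and close a group as soon as its squared norms sum to at least $D/(2n)$. Each group has total at most $D/(2n)+1\le D/n$, so we can form $n$ disjoint groups.

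Draw independent uniform signs $\sigma_l$. For each group, normalize the sum $\sum_l\sigma_lz_l$ over that group. Its norm does not depend on the signs. The $n$ resulting vectors are orthonormal; let $W$ be their span.

The load $Z_j=x_t(W)_j$ is a sum of squares of Rademacher sums, and $\mathbb EZ_j\le(2n/D)y_j$. Moreover, $\mathbb EZ_j^q\le(p\,\mathbb EZ_j)^q$. For $p\le2$ this follows from Jensen's inequality. For $p\ge2$ it follows from Minkowski's inequality in $L_q$ and Khintchine's inequality $\|S\|_{L_p}\le\sqrt p\,\|S\|_{L_2}$ for Rademacher sums $S$.

Hence $\mathbb Ef_t(W)^p\le(2pn/D)^q\,\Phi(y)^p$, and Markov's inequality finishes the proof. ∎

### Proof of Proposition 1

The statement is symmetric in $s$ and $t$, so assume $\hat g_s(m)\le\hat g_t(m)$. Put $Q'=Q_s\cap H(s,t)$ and $D=\|(I-\Pi_{Q_t})\Pi_{Q'}\|_F^2$. Then $f_t(Q')\le\hat g_t(m)$, and
$$\operatorname{mov}(Q_s,Q_t)=2\|(I-\Pi_{Q_t})\Pi_{Q_s}\|_F^2\le2D+2|t-s|.$$
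It suffices to show that $n=\lfloor D/(8p)\rfloor$ is at most $J_t$. We may assume $n\ge1$.

By the singular value decomposition, $Q'$ has an orthonormal basis $(e_l)$ for which the vectors $z_l=(I-\Pi_{Q_t})e_l$ are mutually orthogonal. Their squared norms sum to $D$. For every $a$,
$$\Big(\sum_l\langle a,z_l\rangle^2\Big)^{1/2}=\|\Pi_{Q'}(I-\Pi_{Q_t})a\|\le\|\Pi_{Q'}a\|+\|\Pi_{Q_t}a\|.$$
Lemma 2 gives an $n$-dimensional $W\perp Q_t$ with $f_t(W)\le2\hat g_t(m)$. Therefore
$$\hat g_t(m+n)\le\alpha f_t(Q_t\oplus W)\le3\alpha\,\hat g_t(m),$$
which shows $n\le J_t$. ∎

### Invariants of Algorithm 2

The periods $T_i$ divide one another. So each level $i$ visited at time $t$ was last rebuilt at time $t_i$, from the current versions of the levels above it. We claim that
$$x_{t_i}(N_i)\le\ell_i.\tag{S1}$$
Indeed, by downward induction, $x_{t_i}(B_i)=x_{t_{i+1}}(B_i)\le\ell_{i+1}$. Adding $x_{t_i}(X_i)$ gives (S1).

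For $i<L$ we have $\dim B_i\ge m-301T_{i+1}$, and so $n_i\le301T_{i+1}$. Summing over visited levels,
$$\sum_{i'\le i-2}n_{i'}\le\frac{301\,T_i}{b-1}\le T_i.\tag{S2}$$

### Proof of Proposition 2

Let $Q^*$ be optimal at time $t$, and write $x^*=x_t(Q^*)$ and $\mathrm{OPT}=\mathrm{OPT}_t$. In both cases below we choose comparison spaces $Y_i$, in increasing order of $i$, such that $\dim Y_i\le n_i$ and
$$Y_i\subseteq Q_i^*:=Q^*\cap H(t_i,t)\cap\bigcap_{i'\le i-2}Y_{i'}^\perp.$$
Spaces $Y_{i'}$ that are not specified are taken to be $\{0\}$. By (S2), $\dim Q_i^*\ge m-2T_i$.

Put $y_i=x_{t_i}(Y_i)=x_t(Y_i)$. The $Y_i$ with even index are mutually orthogonal, as are those with odd index. Hence
$$\sum_iy_i\le2x^*.\tag{S3}$$
Note also that
$$\dim(Q_i^*\cap B_i^\perp)\ge m-2T_i-\dim B_i\ge n_i.\tag{S4}$$

**Case $p\ge2$.** Here $i_0=1$. By (S4), we may choose $Y_i\perp B_i$ of dimension exactly $n_i$. It is feasible in (1), so $\|\ell_i\|_q\le\|\ell_{i+1}+y_i\|_q$. Since $\|y_i\|_q\le\mathrm{OPT}^2$, this gives $F_1^2\le L\,\mathrm{OPT}^2$.

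For finite $p$, put $y=\sum_iy_i$. The increments of $z\mapsto z^q$ are nondecreasing, so
$$\|\ell_1\|_q^q\le\sum_{i,j}\big[(\ell_{i+1,j}+y_{i,j})^q-\ell_{i+1,j}^q\big]\le\sum_{i,j}\big[(\ell_{1,j}+y_{i,j})^q-\ell_{1,j}^q\big]\le\|\ell_1+y\|_q^q-\|\ell_1\|_q^q.$$
Thus $(2^{1/q}-1)\|\ell_1\|_q\le\|y\|_q\le2\,\mathrm{OPT}^2$. Since $2^{1/q}-1\ge(\log2)/q$, we obtain $F_1^2\le(3p/2)\,\mathrm{OPT}^2$.

**Case $p<2$.** Now $1/2\le q<1$. We may assume $F_{i_0}>\mathrm{OPT}$. Let $i_1\le L$ be the largest level with $F_{i_1}>\mathrm{OPT}$.

Write $\Delta_i=x_{t_i}(X_i)=\ell_i-\ell_{i+1}$. Define weights $w_{i,j}=\ell_{i,j}^{q-1}$ if $\ell_{i,j}>0$, and $w_{i,j}=0$ otherwise. Put $\mathcal E_i=\langle w_i,\Delta_i\rangle$. For $0\le z'\le z$ with $z>0$, we have $qz^{q-1}(z-z')\le z^q-z'^q\le z^{q-1}(z-z')$. Therefore
$$q\,\mathcal E_i\le F_i^p-F_{i+1}^p\le\mathcal E_i.\tag{S5}$$
By (S4), some subspace of cost at most $\mathrm{OPT}$ is feasible at level $i_0$. Subadditivity of $\Phi^p$ and (S5) give
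$$\mathcal E_{i_0}\le2\,\mathrm{OPT}^p.\tag{S6}$$

Now fix $i_0<i\le i_1$. Level $i$ is open, and level $i-1$ is visited. We split $X_i$ into a part aligned with $Q_i^*$ and a small remainder, and bound them separately.

*Step 1: alignment.* Let $\Gamma$ be the restriction of $\Pi_{N_i}\Pi_{Q_i^*}$ to $N_i$. It is symmetric and positive semidefinite. Write $N_i=N^-\oplus N^+$, where $N^-$ is spanned by the eigenvectors with eigenvalue below $1/4$.

Let the columns of $M$ be an orthonormal basis of $Q_i^*$ followed by one of $N^-$. Then $M^\top M\succeq I/2$. So the sum $Q_i^*+N^-$ is direct, and its projector is at most $2MM^\top=2(\Pi_{Q_i^*}+\Pi_{N^-})$. By (S1),
$$f_{t_i}(Q_i^*+N^-)\le\sqrt2\,(\mathrm{OPT}+F_i)\le3F_i.$$
Because level $i$ is open, this sum has dimension below $m+T_i$. Hence $\dim N^-<3T_i$.

Put $G=X_i\cap N^+$ and write $X_i=G\oplus Z$, so that $\dim Z\le3T_i$. For $x\in G$, define $\Lambda x=\Pi_{Q_i^*}\Gamma^{-1}x$, with the inverse taken on $N^+$. Then
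$$\Pi_{N_i}\Lambda x=x,\qquad\|\Lambda x\|^2=\langle x,\Gamma^{-1}x\rangle\le4\|x\|^2.$$
We choose $Y_i=\Lambda G$.

*Step 2: the aligned part.* Let $(e_l)$ be an orthonormal basis of $G$. For $\eta>0$, consider the vectors $e_l+\eta(\Lambda e_l-e_l)$. Since $\Lambda e_l-e_l\perp N_i$, they are orthogonal to $B_i\oplus Z$, and their Gram matrix is at least $I$. Together with $Z$, they therefore span a feasible subspace for (1).

For $j\in\mathcal I_{t_i}$, put $\zeta_j=(\langle a_j,e_l\rangle)_l$ and $\zeta_j'=(\langle a_j,\Lambda e_l\rangle)_l$. Then $\|\zeta_j\|^2\le\Delta_{i,j}$ and $\|\zeta'_j\|^2\le4y_{i,j}$. By the bound on the Gram matrix, the span of the perturbed vectors has load at most $\|\zeta_j+\eta(\zeta_j'-\zeta_j)\|^2$ on row $j$. Optimality in (1) implies that
$$\sum_{j\in\mathcal I_{t_i}}\big(\ell_{i,j}-\|\zeta_j\|^2+\|\zeta_j+\eta(\zeta_j'-\zeta_j)\|^2\big)^q$$
has a nonnegative right derivative at $\eta=0$.

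A row with $\ell_{i,j}>0$ contributes $p\,w_{i,j}\langle\zeta_j,\zeta'_j-\zeta_j\rangle$ to this derivative. A row with $\ell_{i,j}=0$ contributes $\mathbf 1\{p=1\}\|\zeta'_j\|$. Define $\gamma_{i,j}=w_{i,j}\sqrt{\Delta_{i,j}}$ if $\ell_{i,j}>0$, and $\gamma_{i,j}=\mathbf 1\{p=1\}$ otherwise. We obtain
$$\langle w_i,x_{t_i}(G)\rangle\le2\sum_j\gamma_{i,j}\sqrt{y_{i,j}}.\tag{S7}$$

*Step 3: the remainder.* We show that
$$\langle w_i,x_{t_i}(Z)\rangle\le\tfrac12\,\mathcal E_{i-1}.\tag{S8}$$
Assume $Z\ne\{0\}$, and let $W=X_{i-1}\cap N_i^\perp\cap H(t_i,t_{i-1})$. The space $X_{i-1}$ is already orthogonal to $B_{i-1}\subseteq N_i$. Hence
$$\dim W\ge n_{i-1}-(\dim N_i-\dim B_{i-1})-T_i=300(T_i-T_{i-1})-T_i\ge298T_i.$$
Put $u=x_{t_i}(Z)$ and $v=x_{t_i}(W)$. Then $u\le\ell_i$ and $v=x_{t_{i-1}}(W)\le\Delta_{i-1}$.

Let $Z'$ be a uniformly random subspace of $Z\oplus W$ with the same dimension as $Z$. Then $G\oplus Z'$ is feasible in (1), and
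$$\mathbb E\,x_{t_i}(Z')=\theta(u+v),\qquad\theta=\frac{\dim Z}{\dim Z+\dim W}<\frac1{100}.$$
Optimality in (1), Jensen's inequality and Lemma S1 give
$$0\le\sum_j\big[(\ell_{i,j}-(1-\theta)u_j+\theta v_j)^q-\ell_{i,j}^q\big]\le-(1-\theta)q\,\langle w_i,u\rangle+2\theta^q(F_{i-1}^p-F_i^p).$$
Since $2\theta^q/((1-\theta)q)<1/2$, (S8) follows from (S5).

*Step 4: summation.* Let $\kappa=\min\{L,1/(p-1)\}\ge1$. With the convention $0^0=1$, we claim that
$$\sum_{i_0<i\le i_1}\gamma_{i,j}^2\le\kappa\,\ell_{i_0,j}^{\,p-1}.$$
If $\ell_{i,j}>0$, then $\gamma_{i,j}^2=\ell_{i,j}^{p-2}(\ell_{i,j}-\ell_{i+1,j})$. Every term is at most $\ell_{i_0,j}^{p-1}$, which gives the factor $L$. For $p>1$, the $i$th term is also at most $\int_{\ell_{i+1,j}}^{\ell_{i,j}}z^{p-2}\,dz$, which gives the factor $1/(p-1)$.

By Cauchy–Schwarz in $i$, then (S3), and then Hölder's inequality in $j$,
$$\sum_{i,j}\gamma_{i,j}\sqrt{y_{i,j}}\le\sqrt{2\kappa}\sum_j\ell_{i_0,j}^{(p-1)/2}\sqrt{x_j^*}\le\sqrt{2\kappa}\,F_{i_0}^{p-1}\,\mathrm{OPT}.$$
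Put $\mathcal E=\sum_{i=i_0}^{i_1}\mathcal E_i$. Summing (S6)–(S8) yields
$$\mathcal E\le2\,\mathrm{OPT}^p+2\sqrt{2\kappa}\,F_{i_0}^{p-1}\,\mathrm{OPT}+\mathcal E/2.$$
By (S5) and $F_{i_1+1}\le\mathrm{OPT}$,
$$F_{i_0}^p\le\mathrm{OPT}^p+\mathcal E\le5\,\mathrm{OPT}^p+4\sqrt{2\kappa}\,F_{i_0}^{p-1}\,\mathrm{OPT}.$$
Divide by $F_{i_0}^{p-1}$ and use $F_{i_0}>\mathrm{OPT}$. This gives $F_{i_0}\le(5+4\sqrt{2\kappa})\,\mathrm{OPT}\le11\sqrt\kappa\,\mathrm{OPT}$. ∎

## B Main proofs

### Proof of Theorem 1

*Accuracy.* Consider an epoch starting at $s$. If $n_s=0$, there is nothing to prove. Otherwise, let $N$ be any subspace of dimension at most $m$. The space $\hat Q_s(m+J_s)\cap N^\perp$ contains $J_s$ orthonormal vectors. Lemma 2 gives an $n_s$-dimensional $W\perp N$ with
$$f_s(W)\le\sqrt{8p\mu}\cdot3\alpha^2\,\mathrm{OPT}_s=(\varepsilon/3)^{1/\vartheta}\,\mathrm{OPT}_s.$$
The algorithm uses this with $N=Q_s$. So throughout the epoch,
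$$f_t(Q_t)^\vartheta\le(\alpha^\vartheta+\varepsilon/3)\,\mathrm{OPT}_s^\vartheta.$$
Next take $N$ optimal of dimension $\max\{m-n_s,0\}$. Then $\dim(N\oplus W)\ge m$, and Lemma 1 gives
$$\mathrm{OPT}_t^\vartheta\ge g_s(m-n_s)^\vartheta\ge(1-\varepsilon/3)\,\mathrm{OPT}_s^\vartheta.$$
The ratio follows because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

*Movement.* The bound $2k$ is trivial. An epoch has length $\lambda=n_s+1>\mu J_s$, so $J_s+1\le2\lambda/\mu$. The movement between its first and last outputs is at most $2\lambda$. If the next epoch has length $\lambda'$, Proposition 1 bounds the movement of the jump between them by
$$4\lambda+2\big[2\lambda+32p(\lambda+\lambda')/\mu\big]\le72p(\lambda+\lambda')/\mu.$$

Fix a horizon $t$. Steps inside epochs cost at most $2t$ in total. Every jump except the last joins two completed epochs, so these jumps cost at most $144pt/\mu$. The last jump costs at most $2k$. Since $J_0=k$, a jump can have occurred only if $t>\mu k$, and then $2k\le2t/\mu$. The total is at most $148pt/\mu$. ∎

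### Proof of Theorem 2

*Accuracy.* If $L=0$, the output is optimal. Otherwise, use (S1) and Lemma 1. If level $i_0$ is closed, then $f_t(Q_t)\le f_{t_{i_0}}(R_{i_0})\le4F_{i_0}$. If all levels are open, then $f_t(Q_t)\le F_1+\mathrm{OPT}_t$. In both cases Proposition 2 gives the stated ratio.

*Exchange.* For visited levels,
$$N_{i+1}\cap H(t_{i+1},t)=B_i\cap H(t_i,t)\subseteq N_i\cap H(t_i,t).$$
By Step 3 and Lemma 1(4), $Q_t$ contains $N_{i_0}\cap H(t_{i_0},t)$. Hence it contains $N_i\cap H(t_i,t)$ for every visited level $i$.

For $t\ge1$, let $i\in\{0,\dots,L\}$ be largest with $T_i\mid t$. We claim that $\operatorname{exch}(Q_{t-1},Q_t)\le301T_{i+1}$. There are three cases.

- If $i=L$, use $\min\{k,m\}<300T_{L+1}$.
- If the visit stops at a closed level above $i$, both times are served from the same reservoir. The exchange is then at most one.
- Otherwise, the same version of level $i+1$ is visited at both times. Both outputs contain $N_{i+1}\cap H(t_{i+1},t)$, which has dimension at least $m-301T_{i+1}$.

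The total up to time $t$ is thus at most $\sum_{i=0}^L(t/T_i)\,301T_{i+1}=301\,b(L+1)t$. ∎

### Proof of Theorem 3

Given a linear map $\sigma\mapsto a(\sigma)$, the *sign block of weight $w$* consists of the rows $(w2^{-n})^{1/p}a(\sigma)$ for $\sigma\in\{\pm1\}^n$. It contributes $w\,\mathbb E\|\Pi_Qa(\sigma)\|^p$ to $f(Q)^p$.

To *pin* a vector is to include a large multiple of it as a row. By Lemma S2, we may assume that $Q$ is orthogonal to all pinned vectors, provided that we draw only conclusions given by strict inequalities.

Both constructions use orthogonal coordinate subspaces $E_1,E_2$ of dimension $n$. Put $\rho_i=\operatorname{tr}(\Pi_Q\Pi_{E_i})/n$. There are two symmetric states, which differ in one pinned vector. We show that every $(1+\varepsilon)$-approximation in state 1 satisfies
$$\rho_1<1/4,\qquad\rho_2>3/4.\tag{S9}$$

**Case $p<2$.** Let $16\le n\le k$. Add $k-n$ pinned coordinates, so that $m=n$. In each $E_i$, place the sign block $\sigma/\sqrt n$ of weight one. State $i$ pins one coordinate vector of $E_i$.

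In state 1, the subspace $E_2$ has cost one. Any admissible $Q$ has $\rho_1+\rho_2=1$ and $\rho_2\ge1/n$. Its cost satisfies $f(Q)^p=\mathbb EZ_1^q+\mathbb EZ_2^q$, where $Z_i=\|\Pi_Q\sigma\|^2/n$ for a uniform sign vector $\sigma\in E_i$. Here $0\le Z_i\le1$ and $\mathbb EZ_i=\rho_i$.

The $E_2$ block of $\Pi_Q$ has squared Frobenius norm at most its trace, so $\operatorname{Var}Z_2\le2\rho_2/n$. Put $y=\rho_2+2/n\le3\rho_2$. By Hölder's inequality,
$$\mathbb EZ_2^q\ge(\mathbb EZ_2)^{2-q}(\mathbb EZ_2^2)^{q-1}\ge\rho_2\,y^{q-1}.$$
Also $\mathbb EZ_1^q\ge\rho_1$. If $\rho_2\le3/4$, then $1/n\le y\le7/8$, and
$$f(Q)^p\ge1+\frac{\rho_2}y\,y^q(1-y^{1-q})\ge1+\frac{1-(7/8)^{1-q}}3\,n^{-q}.$$
Since $(1+\varepsilon)^p\le1+3\varepsilon$, (S9) holds whenever $n\le c_p'\varepsilon^{-2/p}$, for a suitable $c_p'>0$.

**Case $p>2$.** Let $1\le n\le k-1$. Add two coordinates $e_1,e_2$ and $k-n-1$ pinned coordinates, so that $m=n+1$. Use three sign blocks:

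- the block $\sigma/\sqrt n$ on $E_1\oplus E_2$, with weight $2^{q-1}n$;
- for $i=1,2$, the block $\sigma_0e_i+\sigma/\sqrt n$ with $\sigma\in E_i$, with weight one.

State 1 pins $e_2$, and state 2 pins $e_1$.

In state 1, the subspace $E_2\oplus\operatorname{span}(e_1)$ has $f^p=2^{q-1}n+2$. For an admissible $Q$, put $z=\|\Pi_Qe_1\|^2$. Then $\rho_1+\rho_2=1+(1-z)/n$. By Jensen's inequality,
$$\begin{aligned}f(Q)^p&\ge2^{q-1}n\Big(1+\frac{1-z}n\Big)^q+(z+\rho_1)^q+\rho_2^q\\&\ge2^{q-1}n+q2^{q-1}(1-z)+(z+\rho_1)^q+(1-\rho_1)^q\\&\ge2^{q-1}n+(1+\rho_1)^q+(1-\rho_1)^q.\end{aligned}$$
If $\rho_1\ge1/4$, this exceeds $2^{q-1}n+2$ by at least $(5/4)^q+(3/4)^q-2>0$. Since $(1+\varepsilon)^p\le1+2^p\varepsilon$, (S9) holds whenever $n\le c'_p/\varepsilon$.

**Both cases.** By symmetry, $\rho_2<1/4$ in state 2. By Cauchy–Schwarz, the movement between approximate solutions of the two states is at least $(n/2)^2/n=n/4$. A change of state takes two updates, whose movements therefore sum to at least $n/8$. Alternate between the states forever, with the largest admissible $n$.

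If no $n$ is admissible, then $\min\{k,\varepsilon^{-2/\vartheta}\}=O_p(1)$. In that case use the rows $e_1,\dots,e_k$ in $\mathbb R^{k+1}$, and alternate the last row between $e_k$ and $e_{k+1}$. The optimum is zero, so each change of state costs at least one. ∎

### Proof of Theorem 4

Let $\alpha=\sqrt L/25$; the claim is trivial if $\alpha<1$. We use the regression instance of Lemma S4, converted into rows by Lemma S3 with $\eta=1/2$.

*The instance.* Put $b=72L^3r$ and $m_s=b^{L+1-s}$ for $1\le s\le L+1$. Take $L$ groups of sizes $m_1,\dots,m_L$, and let $\Omega=\{0,1\}^L$. The instance fits because $m|\Omega|\le2(2b)^L\le k$.

The updates come in rounds $\nu=0,1,\dots$. In round $\nu$, define $\omega\in\Omega$ by $\omega_s=\lfloor\nu/m_{s+1}\rfloor\bmod2$. Let $C_s$ be the set of points of $\Omega$ that agree with $\omega$ in the first $s-1$ coordinates. The constraints of the round are
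$$\sum_{i\in C_s}x_{v,i}=\beta_se_v\qquad(v\in\mathcal V_s,\ 1\le s\le L).$$
The numbers $\beta_s$, and sets $A_s$ used only in the analysis, are
$$(\beta_s,A_s)=\begin{cases}(1,\ C_s\setminus C_{s+1}),&p\le2,\\(|C_s|/2,\ \{\omega\}),&p>2.\end{cases}$$

The set $C_s$ changes only at multiples of $m_s$, and each change takes $2m_s$ updates. So there are at most $2L$ updates per round on average. Run $\bar\nu$ rounds, where $\bar\nu$ is a multiple of $m_1$. Choose it so large that there are at most $3L\bar\nu$ updates, including the initial insertions.

Suppose that an $\alpha$-approximate sequence has amortized exchange at most $r$. Let $X^\nu$ be the matrix that Lemma S3 associates with its output in round $\nu$. Let $\bar h$ be the maximum over rounds of $\|h(X^\nu)\|_1$ if $p\le2$, and of $\|h(X^\nu)\|_\infty$ if $p>2$.

*Upper bound on $\bar h$.* For $p\le2$, the diagonal matrix with $\xi_{s,i}=\mathbf 1\{i=\omega\}$ is feasible and has cost $\sqrt L$. Also $\|h\|_1\le2^{L/p^*}\|h\|_p\le2\|h\|_p$. For $p>2$, the diagonal matrix with $\xi_{s,i}=\mathbf 1\{i\in C_s\setminus C_{s+1}\}$ is feasible and has cost at most $2^{L/p}\le2$. Hence
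$$\bar h\le3\alpha\sqrt L\quad(p\le2),\qquad\bar h\le3\alpha\quad(p>2).\tag{S10}$$

*Lower bound on $\bar h$.* Fix $s$, and split the rounds into consecutive blocks of length $2m_{s+1}$. Because $b$ is even, $C_s$ is constant within a block, and $\omega$ takes each value in $C_s$ equally often. So each $i\in C_s$ lies in $A_s$ in a fraction $|A_s|/|C_s|\le1/2$ of the rounds of the block.

Let $X'$ be the matrix of the first round of the block. It satisfies the constraints of group $s$ up to error $1/2$. Averaging over the block,
$$\operatorname{avg}_\nu\sum_{i\in A_s}\xi_{s,i}(X')=\frac{|A_s|}{|C_s|}\sum_{i\in C_s}\xi_{s,i}(X')\ge\frac{|A_s|}{|C_s|}\Big(\beta_s-\frac12\Big)\ge\frac14.$$

The rank of $X^\nu-X'$ is at most the total exchange inside the block. On average over blocks, this total is at most $6Lrm_{s+1}=6Lrm_s/b$. By Lemma S4(2) and Jensen's inequality, replacing $X'$ by $X^\nu$ changes the average over all rounds by at most
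$$2\bar h\sqrt{18Lr/b}=\bar h/L.$$
Summing over $s$ gives
$$\operatorname{avg}_\nu\sum_{s=1}^L\sum_{i\in A_s}\xi_{s,i}(X^\nu)\ge\frac L4-\bar h.$$

Now apply Lemma S4(1). For $p\le2$, the sets $A_s$ are disjoint, so the left side is at most $\bar h$. Thus $\bar h\ge L/8$. For $p>2$, the left side is at most $\sqrt L\,\bar h$, so $\bar h\ge\sqrt L/8$. In both cases (S10) gives $\alpha\ge\sqrt L/24$, a contradiction. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 2 with $b=\lceil\sqrt r\rceil\ge302$. Then $L+1\le3\log k/\log r$, and the amortized exchange is at most $1806\sqrt r\log k\le r$.

For the lower bound, take $L=\lfloor\min\{p^*,\log k/(4\log r)\}\rfloor$. If $L=0$, the bound $\alpha^*\ge1$ suffices. Otherwise $L\le\sqrt r$, so $2(144L^3r)^L\le r^{4L}\le k$, and Theorem 4 applies. ∎

### Proof of Theorem 5

Let $\psi(z)=\|(\sqrt{1+z^2},\,|1-z|)\|_p$. This function is convex and coercive, and its minimum $\psi_*$ lies in $[1,2]$.

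The point $1/2$ is not a minimizer. For finite $p\ne2$, the derivative of $\psi^p$ there is $q[(5/4)^{q-1}-(1/4)^{q-1}]\ne0$. For $p=\infty$, we have $\psi(0)<\psi(1/2)$. Choose $\varepsilon_p\in(0,1]$ with $(1+2\varepsilon_p)\psi_*<\psi(1/2)$. Then $K=\{z:\psi(z)\le(1+2\varepsilon_p)\psi_*\}$ is a compact interval at some distance $\delta_p>0$ from $1/2$.

Use the instance of Lemma S4 with $\Omega=\{1,2\}$, a first group of size $n=\lfloor k/2\rfloor-1\ge k/5$, and a second group $\{v_0\}$. Impose $x_{v,1}+x_{v,2}=e_v$ for $v\in\mathcal V_1$. In state $i$, also impose $x_{v_0,i}=e_{v_0}$. Diagonal matrices show that both states have optimum at most $\psi_*$.

Apply Lemma S3 with $\alpha=1+\varepsilon_p$ and a small $\eta\le1$. Let $X,X'$ correspond to approximate solutions in states 1 and 2. Put $z=\xi_{1,1}(X)$ and $z'=1-\xi_{1,1}(X')$. Lemma S4(1) and the constraints give
$$\max\{\psi(z),\psi(z')\}\le(1+\eta)(1+\varepsilon_p)\psi_*+2\eta.$$
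For small enough $\eta$, both $z$ and $z'$ lie in $K$. Hence
$$|\xi_{1,1}(X)-\xi_{1,1}(X')|=|z+z'-1|\ge2\delta_p.$$
Since $h_1(X),h_1(X')\le8$, Lemma S4(2) gives $\operatorname{rank}(X-X')\ge\delta_p^2n/192$. A change of state takes two updates, so alternating between the states proves the theorem. ∎

## C Auxiliary lemmas

**Lemma S1.** Let $1/2\le q\le1$, $0<\theta<1$, $0\le u\le y$ and $v\ge0$. Then
$$(y-(1-\theta)u+\theta v)^q-y^q\le-(1-\theta)q\,y^{q-1}u+2\theta^q\big[(y+v)^q-y^q\big],$$
where $y^{q-1}u$ is read as $0$ if $y=0$.

*Proof.* The case $y=0$ is immediate. Otherwise, put $z=\theta v$ and $\delta=(y+z)^q-y^q$. By concavity, the left side is at most $\delta-(1-\theta)q\,u(y+z)^{q-1}$. Next,
$$u\big[y^{q-1}-(y+z)^{q-1}\big]\le y^q\big[1-(1+z/y)^{q-1}\big]\le(1-q)\,y^q\log(1+z/y)\le\delta,$$
where the last step uses $1-q\le q$. Finally, by concavity again,
$$\delta=\theta^q\big[(y/\theta+v)^q-(y/\theta)^q\big]\le\theta^q\big[(y+v)^q-y^q\big].\qquad∎$$

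**Lemma S2 (Pinning).** Let $f$ be the cost of a finite set of rows. Let $\mathcal C$ be a finite set of vectors with $\dim\mathcal C^\perp\ge m$, and let $v$ be the minimum of $f$ over $m$-dimensional $Q\subseteq\mathcal C^\perp$. Let $\mathcal U$ be an open set of $m$-dimensional subspaces that contains every $Q\subseteq\mathcal C^\perp$ with $f(Q)\le\alpha v$. For all large $M$, after the rows $Mc$ for $c\in\mathcal C$ are added, every $\alpha$-approximation lies in $\mathcal U$.

*Proof.* The new optimum is at most $v$. So an $\alpha$-approximation $Q_M$ has $f(Q_M)\le\alpha v$ and $\|\Pi_{Q_M}c\|\le\alpha v/M$ for all $c\in\mathcal C$. Every limit point as $M\to\infty$ therefore lies in $\mathcal U$. The claim follows by compactness of the Grassmannian. ∎

The next lemma turns constrained regression into subspace approximation. Let $U$ have $k$ columns and full column rank. For $X\in\mathbb R^{k\times m}$, let $\Psi(X)$ be the $\ell_p$ norm of the Euclidean norms of the rows of $UX$. A *state* is a finite feasible system of constraints $X^\top c=y$. Its value $\mathrm{opt}$ is the minimum of $\Psi$ under those constraints.

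**Lemma S3.** Fix finitely many states, $\alpha\ge1$ and $\eta>0$. Represent a state in $\mathbb R^k\oplus\mathbb R^m$ by a row $(u,0)$ for each row $u$ of $U$, and a row $M(c,-\tau y)$ for each constraint. For small enough $\tau>0$ and large enough $M$, every $\alpha$-approximation in every state has the form $Q=\{(\tau Xz,z):z\in\mathbb R^m\}$, where
$$\Psi(X)\le(1+\eta)\alpha\,\mathrm{opt},\qquad\|X^\top c-y\|\le\eta\ \text{ for each constraint}.$$
The exchange between two subspaces of this form is $\operatorname{rank}(X-X')$.

*Proof.* Let $X^\circ$ be optimal for the state. The columns of $\binom{\tau X^\circ}{I}$ have Gram matrix at least $I$ and are orthogonal to the constraint rows. So their span has cost at most $\tau\,\mathrm{opt}$.

Let $\binom YZ$ be an orthonormal basis of an $\alpha$-approximation. Then $\Psi(Y)\le\alpha\tau\,\mathrm{opt}$. Since $\Psi$ is a norm, $\|Y\|\to0$ uniformly as $\tau\to0$. As $Z^\top Z=I-Y^\top Y$, for small $\tau$ the matrix $Z$ is invertible and $\|Z^{-1}\|\le1+\eta$.

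Put $X=YZ^{-1}/\tau$. The bound on $\Psi(X)$ follows. Each constraint row gives $M\|Y^\top c-\tau Z^\top y\|\le\alpha\tau\,\mathrm{opt}$. Hence $\|X^\top c-y\|\le(1+\eta)\alpha\,\mathrm{opt}/M$, which is at most $\eta$ for large $M$. Finally, the intersection of two such subspaces is isomorphic to $\ker(X-X')$. ∎

We use one family of regression instances. Partition a set $\mathcal V$ of size $m$ into groups $\mathcal V_s$ of sizes $m_s$, and let $s(v)$ be the group of $v$. Let $(e_v)$ be the standard basis of $\mathbb R^{\mathcal V}$, and let $\Omega$ be a finite set with $m|\Omega|\le k$.

The matrix $X$ has a row $x_{v,i}\in\mathbb R^{\mathcal V}$ for each $(v,i)\in\mathcal V\times\Omega$. Its remaining rows are padding. For $\sigma\in\{\pm1\}^{\mathcal V}$, define
$$S_i(\sigma)=\sum_v\frac{\sigma_vx_{v,i}}{\sqrt{m_{s(v)}}},\qquad h_i(X)=\mathbb E\|S_i(\sigma)\|,\qquad\xi_{s,i}(X)=\frac1{m_s}\sum_{v\in\mathcal V_s}\langle x_{v,i},e_v\rangle.$$
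Choose $U$ so that the rows of $UX$ are the vectors $2^{-m/p}S_i(\sigma)$, for all $i$ and $\sigma$, together with the padding rows. This $U$ has full column rank. Call $X$ *diagonal* if $x_{v,i}=\xi_{s(v),i}\,e_v$ for all $v,i$ and the padding is zero.

**Lemma S4.**

1. We have $\Psi(X)\ge\|h(X)\|_p$ and $h_i(X)^2\ge\sum_s\xi_{s,i}(X)^2$. Both are equalities for diagonal $X$.
2. For all $A\subseteq\Omega$ and all $s$,
$$\Big|\sum_{i\in A}\big(\xi_{s,i}(X)-\xi_{s,i}(X')\big)\Big|\le\sqrt{\frac{3\operatorname{rank}(X-X')}{m_s}}\ \sum_{i\in A}\big(h_i(X)+h_i(X')\big).$$

*Proof.* (1) The first inequality holds because the $L_p$ norm of $\|S_i\|$ is at least its mean. For the second, let $(c_s)$ be a unit vector. Then $\sum_v\sigma_vc_{s(v)}m_{s(v)}^{-1/2}e_v$ has norm one for every $\sigma$. Its expected inner product with $S_i$ is $\sum_sc_s\xi_{s,i}$, and we maximize over $c$. For diagonal $X$, we have $\|S_i(\sigma)\|^2=\sum_s\xi_{s,i}^2$ for every $\sigma$.

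(2) Expanding the fourth moment gives $\mathbb E\|S_i\|^4\le3(\mathbb E\|S_i\|^2)^2$. Hölder's inequality then gives $\mathbb E\|S_i\|^2\le3h_i^2$. In particular, $\sum_{v\in\mathcal V_s}\|x_{v,i}\|^2\le3m_sh_i^2$.

Let $K$ be the $\mathcal V_s\times\mathcal V_s$ matrix with entries $K_{vv'}=\sum_{i\in A}\langle x_{v,i}-x'_{v,i},e_{v'}\rangle$. Then
$$\operatorname{rank}K\le\operatorname{rank}(X-X'),\qquad\|K\|_F\le\sqrt{3m_s}\sum_{i\in A}\big(h_i(X)+h_i(X')\big).$$
The left side of the claim equals $|\operatorname{tr}K|/m_s$, and $|\operatorname{tr}K|\le\sqrt{\operatorname{rank}K}\,\|K\|_F$. ∎
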